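# REDUCING VARIANCE BY THE FACTOR 1/(N−1) WITH N LOCAL LINEAR ESTIMATES

Claude

*Autonomous unpublished manuscript*

A linear combination of local linear estimates at $N\ge3$ nearby points is constructed that has the asymptotic bias of one estimate and $1/(N-1)$ times its asymptotic variance. The result holds at an interior point where the regression function is twice differentiable, for any bounded, symmetric, compactly supported density kernel $K$. The factors $5/8$ and $5/16$ that Cheng, Peng and Wu obtained with three and six points become $1/2$ and $1/5$. The leading bias term can also be removed at no cost in asymptotic variance. If $K$ is unimodal on $[-1,1]$ with $\int K^2\le5/7$, we prove that no $N$ points and signed weights satisfying the bias-preserving moment conditions give a smaller factor. This covers the Uniform, Epanechnikov, triangular, tricube and biweight kernels. For other unimodal kernels the same holds when no negative weight lies between two positive ones.

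**1. Introduction.** The local linear estimator is a standard tool of nonparametric regression; see Fan and Gijbels [7]. Cheng, Peng and Wu [4] showed that interpolating it quadratically through three equally spaced points lowers the asymptotic variance and preserves the asymptotic bias. Once the three smoothing windows are disjoint, their Theorem 1 gives the variance factor $5/8$. Averaging two such estimators uses six points and gives $5/16$. They did not determine the optimum over unequal spacings or over more points.

Here we put almost equal weights on $N-1$ points with disjoint windows, and correct the resulting curvature error through one remote point with a small negative weight. There are three main results. First, the variance factor is $1/(N-1)$, under weaker conditions on the regression function and the design than in [4]. Second, a small change of the weights removes the leading bias term and keeps this factor. Third, the factor is optimal for the kernels considered in [4] and for the class described in Theorem 2. The third result takes most of the work, because the windows may overlap and the weights may be large and of either sign.

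The method of [4] was carried over to multivariate regression and to local likelihood by Cheng and Peng [2, 3]. We know of no later improvement of its univariate constants. Choi and Hall [5] combine three local linear fits to reduce bias, and Nishida [10] uses their construction to stabilize variance. Correcting bias from a wider window is a familiar idea. It underlies the oversmoothed pilot of Härdle and Marron [8] and the outrigger of Young, Shah and Samworth [14]. The variance gain in [14] comes from non-Gaussian errors, whereas ours is the same for all error distributions.

As in [4], the asymptotics here are for a fixed regression function, so they do not conflict with the minimax results of Fan [6]. Brown, Low and Zhao [1] showed that such asymptotics allow superefficiency at every function. It is therefore no surprise that the factor can be made small. What is new is its exact value for a given number of estimates with a common kernel and bandwidth.

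The lower bound is related to a conjecture of Hinrichs and Vybíral [9]. In statistical terms, it says that $N$ observations of a stationary process with nonnegative correlations cannot be combined, with weights summing to one, to give a variance factor below $1/N$. Vybíral proved this for squares of correlation functions [12] and later gave a counterexample to the general statement [13]. We adapt [12] for the Normal kernel. For compactly supported kernels we construct test functions, in the spirit of the fooling functions of quadrature theory [11].

Section 2 defines the estimators and Section 3 states the results. Section 4 concerns the tuning parameters, and Section 5 treats boundary points. Section 6 contains the proofs.

## 2. Methodology.

2.1. *Local linear regression.* Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y=m(X)+\sigma(X)\varepsilon$. Here $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. For a kernel $K$, a bandwidth $h$ and a point $z$, put $U_i=(X_i-z)/h$ and $S_l=\sum_iU_i^lK(U_i)$. We use the same version of the local linear estimator as [4, 6]:

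$$\widehat m(z)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K(U_i)(S_2-U_iS_1)}{S_0S_2-S_1^2+(nh)^{-2}}.\tag{2.1}$$

Write $\nu_{ij}=\int u^iK(u)^j\,du$, $K_t(u)=K(u-t)$ and $\rho(t)=\int KK_t$.

2.2. *Variance reduced estimators.* An *$N$-point estimator* has the form

$$\widetilde m(x)=\sum_{j=1}^Na_j\,\widehat m(x+t_jh),\tag{2.2}$$

with nonrandom points $t_j$ and weights $a_j$. Its *variance constant* is

$$V=\int\Big(\sum_ja_jK_{t_j}\Big)^2=\sum_{i,j}a_ia_j\rho(t_i-t_j).\tag{2.3}$$

For $\widehat m(x)$ itself, $V=\nu_{02}$. To multiply the leading bias by a chosen $\gamma\in[0,1]$, we impose

$$\sum_ja_j=1,\qquad\sum_ja_jt_j=0,\qquad\sum_ja_jt_j^2=-(1-\gamma)\nu_{21}.\tag{2.4}$$

For $\gamma=1$ these are the moment conditions of [4].

Fix $N\ge3$, let $L\ge N$, and put

$$\tau=\frac{N(N-2)}3,\qquad b=\frac{\tau+(1-\gamma)\nu_{21}}{L^2-\tau}.$$

The proposed estimator $\widetilde m_N(x)$ is (2.2) with

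$$t_j=2j-N,\quad a_j=\frac{1+b+bLt_j/\tau}{N-1}\quad(j<N),\qquad t_N=L,\quad a_N=-b.\tag{2.5}$$

The first $N-1$ points are symmetric about 0 and have mean square $\tau$. The three sums in (2.4) are therefore $(1+b)-b$, $bL-bL$ and $(1+b)\tau-bL^2$, so (2.4) holds. For the same reason,

$$v_N(L):=\sum_ja_j^2=\frac{(1+b)^2+b^2L^2/\tau}{N-1}+b^2=\frac1{N-1}+O(L^{-2}).\tag{2.6}$$

**3. Theoretical results.** We work under two assumptions.

ASSUMPTION $(C_K)$. $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$.

ASSUMPTION $(C_{m,f})$. $m''(x)$ exists, $f$ and $\sigma^2$ are continuous at $x$, and $f(x)>0$.

The first is the kernel condition of [4], with the support normalized and with boundedness required as in [6]. The second omits the continuity of $m''$ and the Hölder condition on $f$ assumed in [4]. We call $K$ *unimodal* if it is nonincreasing on $[0,\infty)$.

3.1. *Asymptotic mean squared error.*

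THEOREM 1. *Assume $(C_K)$, $(C_{m,f})$, $h\to0$ and $nh\to\infty$. Fix $N\ge3$ and $\gamma\in[0,1]$, and let $L=L_n\to\infty$ with $Lh\to0$. Then*

$$\mathrm E\{\widetilde m_N(x)\}-m(x)=\tfrac12\gamma\,m''(x)\nu_{21}h^2+o\{h^2+(nh)^{-1/2}\},\tag{3.1}$$

$$\mathrm{Var}\{\widetilde m_N(x)\}=\frac1{N-1}\cdot\frac{\sigma^2(x)\nu_{02}}{nhf(x)}+o\{h^4+(nh)^{-1}\}.\tag{3.2}$$

*For fixed $L\ge N$ the same holds with $v_N(L)$ in place of $1/(N-1)$.*

REMARK 1. With $\gamma=1$, three points give the factor $1/2$ in place of $5/8$. Five points give $1/4$, already below the six-point factor $5/16$ of [4]. With $\gamma=0$, three points halve the variance and also remove the $h^2$ term of the bias.

3.2. *Optimality.* The lower bounds need only

$$\sum_ja_j=1,\qquad\sum_ja_jt_j^2\le0,\tag{3.3}$$

which follows from (2.4). Say that the weights are *outer-negative* if no point with a negative weight lies strictly between two points with positive weights. Both estimators of [4] have this property, and so does (2.5).

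THEOREM 2. *Let $N\ge3$, and let real numbers $a_j,t_j$, $1\le j\le N$, satisfy (3.3). Then*

$$V\ge\frac{\nu_{02}}{N-1}\tag{3.4}$$

*in each of the following cases:*

(a) *$K$ satisfies $(C_K)$, is unimodal and has $\nu_{02}\le5/7$;*

(b) *$K$ satisfies $(C_K)$ and is unimodal, and the weights are outer-negative;*

(c) *$K$ is the Normal density.*

REMARK 2. By (2.6), the constant in (3.4) is sharp in (a) and (b). It is also sharp in (c), as is seen by taking $\gamma=1$ and dilating the points (2.5). The Uniform, Epanechnikov, triangular, tricube and biweight kernels have $\nu_{02}=1/2$, $3/5$, $2/3$, $175/247$ and $5/7$, so (a) covers all of them.

REMARK 3. In quadratic interpolation through three points whose range contains $x$, the middle weight is nonnegative. By (b), the infimum of $V/\nu_{02}$ over all such schemes is $1/2$ for every unimodal kernel satisfying $(C_K)$. This gives the optimal value for the unequal spacings raised in Remark 2 of [4].

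The next theorem states the lower bound in terms of actual bias and variance.

THEOREM 3. *Assume $(C_K)$ with $K$ unimodal, $(C_{m,f})$, $h\to0$ and $\liminf nh^5>0$. Fix $N\ge3$. Let the points and weights in (2.2) depend on $n$, with $\sum_j|a_j|=O(1)$ and $h\max_j|t_j|\to0$. Suppose that $\widetilde m(x)$ obeys (3.1), for some $\gamma\le1$, under the two regression functions $m(u)=1$ and $m(u)=(u-x)^2$. If $\nu_{02}\le5/7$, or if the weights are outer-negative for all $n$, then*

$$\liminf_{n\to\infty}\,nh\,\mathrm{Var}\{\widetilde m(x)\}\ge\frac{\sigma^2(x)\nu_{02}}{(N-1)f(x)}.$$

For the remaining kernels we have weaker bounds, and (3.4) does need some condition on $K$.

PROPOSITION 1. (a) *Under $(C_K)$ and (3.3) with $N\ge3$, we have $V\ge1/\{2(N-1)\}$. If $K$ is also unimodal, then $V\ge\min(\nu_{02},3/4)/N$.*

(b) *There are a multimodal kernel satisfying $(C_K)$ and a 402-point estimator satisfying (2.4) with $\gamma=1$ for which $V<\nu_{02}/450$.*

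## 4. Implementation.

4.1. *Bandwidth selection.* Take $\gamma=1$, and suppose that $m''(x)\ne0$ and $\sigma^2(x)>0$. Let $h_0$ minimize the asymptotic mean squared error of $\widehat m(x)$. Multiplying the variance by $v$ moves the minimizer to $v^{1/5}h_0$ and multiplies the minimum by $v^{4/5}$. Thus $\widetilde m_N$ calls for the bandwidth $v_N(L)^{1/5}h_0$, and its relative efficiency tends to $(N-1)^{4/5}$ as $L\to\infty$. This is 1.74 for three points and 3.62 for six, against 1.46 and 2.54 in [4].

4.2. *The remote point.* Moderate values of $L$ give most of the gain, as Table 1 shows.

TABLE 1. *Variance factors $v_N(L)$ for $\gamma=1$*

| $N$ | $L=10$ | $L=20$ | $L\to\infty$ | Factor in [4] |
|---|---|---|---|---|
| 3 | 0.515 | 0.504 | 0.500 | 0.625 |
| 4 | 0.362 | 0.340 | 0.333 | |
| 5 | 0.294 | 0.260 | 0.250 | |
| 6 | 0.263 | 0.213 | 0.200 | 0.3125 |

The third moment $\sum_ja_jt_j^3$ is of order $L$, so a cubic term in $m$ adds a bias of order $Lh^3$. This is asymptotically negligible but may matter in practice. We make no claim about finite sample performance.

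**5. Generalizations and applications.** The boundary rule of [4] shrinks the spacing to zero at an endpoint, where it then gives no reduction. A second remote point avoids this. Let $x$ be the left endpoint of the support of $f$, and let $(C_{m,f})$ hold from the right. If all $t_j\ge1$, the windows lie to the right of $x$, and the proof of Theorem 1 applies to any fixed points and weights satisfying (2.4).

Give the points $1,3,\dots,2N-5$ the common weight $\alpha/(N-2)$, and give $L$ and $2L$ the weights $\beta_1$ and $\beta_2$. Divide the three equations (2.4) by $1$, $L$ and $L^2$. As $L\to\infty$ they tend to the nonsingular system

$$\alpha+\beta_1+\beta_2=1,\qquad\beta_1+2\beta_2=0,\qquad\beta_1+4\beta_2=0.$$

Hence $(\alpha,\beta_1,\beta_2)\to(1,0,0)$. For large fixed $L$ we obtain the bias (3.1) at the endpoint, with $V$ arbitrarily close to $\nu_{02}/(N-2)$.

We have not shown that this boundary constant is optimal. It also remains open whether Theorem 2(a) holds for all unimodal kernels. For the triweight kernel, with $\nu_{02}=350/429$, Proposition 1 gives $V\ge0.919\,\nu_{02}/N$.

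**6. Proofs.** Write $\mathcal X=(X_1,\dots,X_n)$.

LEMMA 1. *Assume $(C_K)$, $(C_{m,f})$, $h\to0$ and $nh\to\infty$. Let $t,t'$ be nonrandom sequences with $th\to0$ and $t'h\to0$. Then*

$$\mathrm E\{\widehat m(x+th)\mid\mathcal X\}=m(x)+m'(x)th+\tfrac12m''(x)(t^2+\nu_{21})h^2+r_n,\tag{6.1}$$

*where $(\mathrm Er_n^2)^{1/2}=o\{(1+t^2)h^2\}+O\{(nh)^{-1}\}$. The factor $1+t^2$ can be omitted if $m$ is a quadratic polynomial. Also,*

$$\mathrm E\,\mathrm{Cov}\{\widehat m(x+th),\widehat m(x+t'h)\mid\mathcal X\}=\frac{\sigma^2(x)\rho(t-t')}{nhf(x)}+o\{(nh)^{-1}\}.\tag{6.2}$$

PROOF. This is the usual calculation [4, 6], carried out for moving points. Put $k=nh$. Use the notation of (2.1) at $z=x+th$, with primes for the second point. Both windows shrink to $x$, so $\mathrm ES_l/\{kf(x)\}$ tends to $1,0,\nu_{21}$ for $l=0,1,2$.

Let $G$ be the event that $|S_l-\mathrm ES_l|\le k^{3/4}$ for $l=0,1,2$ at both points. Each $S_l$ is a sum of bounded independent terms with total variance $O(k)$. Bernstein's inequality gives $\Pr(G^c)\le12\exp(-c_0k^{1/2})$ for large $n$ and some $c_0>0$.

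Since $S_0S_2\ge S_1^2$, we always have $\sum_i|W_i|\le2k^2S_0^2$. Also $\mathrm ES_0^8=O(k^8)$, because $S_0$ is at most a constant times a binomial variable with mean $O(k)$. The functions $m$ and $\sigma^2$ are bounded near $x$. By the Cauchy–Schwarz inequality, the contributions of $G^c$ to $\mathrm Er_n^2$ and to (6.2) are thus smaller than every power of $1/k$.

On $G$ we have $W_i=K(U_i)\{1+o(1)\}/\{kf(x)\}$, uniformly in $i$ and in the sample. Together with (2.1), this gives

$$\sum W_i=1+O(k^{-4}),\quad\sum W_iU_i=0,\quad\sum W_iU_i^2=\nu_{21}+o(1),\quad\sum|W_i|=O(1).$$

Uniformly for $|U_i|\le1$,

$$m(X_i)=m(x)+m'(x)(t+U_i)h+\tfrac12m''(x)(t+U_i)^2h^2+o\{(1+t^2)h^2\},$$

with no remainder if $m$ is quadratic. Multiplying by $W_i$ and summing gives (6.1).

The conditional covariance is $\sum_iW_iW_i'\sigma^2(X_i)$. On $G$ it equals

$$\{\sigma^2(x)+o(1)\}\{kf(x)\}^{-2}\sum_iK(U_i)K(U_i').$$

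The last sum has mean $kf(x)\{\rho(t-t')+o(1)\}$. It is at most $S_0\sup K$, so $G^c$ contributes negligibly to that mean. This proves (6.2). $\square$

PROOF OF THEOREM 1. Since $\tau<L^2/3$, the quantity $bL^2$ is bounded. Hence $\sum_j|a_j|(1+t_j^2)=O(1)$. By (6.1) and (2.4),

$$\mathrm E\{\widetilde m_N(x)\mid\mathcal X\}=m(x)+\tfrac12\gamma\,m''(x)\nu_{21}h^2+r,$$

where $(\mathrm Er^2)^{1/2}=o(h^2)+O\{(nh)^{-1}\}$. This gives (3.1), and shows that the conditional mean has variance $o\{h^4+(nh)^{-1}\}$.

The points (2.5) are at least 2 apart, so $V=\nu_{02}v_N(L)$. By (6.2), the expected conditional variance is $\sigma^2(x)V/\{nhf(x)\}+o\{(nh)^{-1}\}$. Add the two parts of the variance and use (2.6). $\square$

PROOF OF THEOREM 2. Write $\nu=\nu_{02}$ and $\varphi=\sum_ja_jK_{t_j}$, so that $\int\varphi=1$ and $V=\int\varphi^2$. Subtracting $\bar t=\sum a_jt_j$ from all the points preserves $V$ and lowers $\sum a_jt_j^2$ by $\bar t^{\,2}$. We may therefore assume $\sum a_jt_j=0$.

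Merge coincident points and delete zero weights. This does not increase $N$ and keeps outer-negative weights outer-negative. If no weight is now negative, (3.3) leaves the single point 0, and $V=\nu$. Otherwise let $P$ and $Q$ be the sets of points with positive and negative weights. Both are nonempty, and it suffices to prove (3.4) with $N=|P|+|Q|\ge2$.

We use two general facts. For $g\in L^2$ put

$$F_g(t)=\int gK_t,\qquad\mathcal C(g)=\nu^{-1}\int g^2.$$

For a function $q$, call $g$ a *test function for $q$* if $F_g\ge\nu q$ on $P$ and $F_g\le\nu q$ on $Q$. Then $\int g\varphi\ge\nu\sum a_jq(t_j)$. If this sum is positive, the Cauchy–Schwarz inequality gives

$$\frac\nu V\le\frac{\mathcal C(g)}{\{\sum_ja_jq(t_j)\}^2}.\tag{6.3}$$

Next, for $d\ge0$ the symmetry of $K$ gives

$$F_g(y-d)-F_g(y+d)=\int_0^\infty\{g(y-v)-g(y+v)\}\{K(v-d)-K(v+d)\}\,dv.$$

For unimodal $K$ the second factor is nonnegative. This yields the following monotonicity property.

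(M) If $g$ is a finite sum or maximum of symmetric unimodal functions centered in $(-\infty,y_0]$, then $F_g$ is nonincreasing on $[y_0,\infty)$.

Indeed, for such $g$ the first factor is nonnegative whenever $y\ge y_0$.

*Part* (b). We use the equilibrium weights of potential theory. Minimize

$$\sum_{t,t'\in P}\beta_t\beta_{t'}\rho(t-t')-2\nu\sum_{t\in P}\beta_t$$

over $\beta_t\ge0$. The minimum exists because $\rho\ge0$ and $\rho(0)=\nu>0$. Let $g=\sum\beta_tK_t$ at a minimizer. The optimality conditions say that $F_g\ge\nu$ on $P$, with equality where $\beta_t>0$. Hence $\beta\ne0$, each $\beta_t\le1$, and $\mathcal C(g)=\sum\beta_t\le|P|$.

Let $t^*$ be the largest point with $\beta_{t^*}>0$. If $s\in Q$ lies to the right of $P$, then (M) gives $F_g(s)\le F_g(t^*)=\nu$. Points to the left are treated in the same way. So $g$ is a test function for $q=1$, and $\nu/V\le|P|\le N-1$.

*Part* (a). There are four steps. Note that $\nu\ge1/2$, since $K$ is a density on $[-1,1]$.

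*Step 1: a test function.* Put $c=\sup(\{0\}\cup\{v\ge0:K(v)>\nu\})$. Then $2c\nu\le1$, and $K(v)\le\nu$ for $|v|>c$.

Fix $Q'\subseteq Q$. Call $t\in P$ *flat* if $|t-s|\le1+c$ for some $s\in Q'$, and assign it to one such $s$. Define

$$g_t=\begin{cases}\nu\,1_{[t-1,t+1]}&\text{if }t\text{ is flat},\\K_t&\text{otherwise},\end{cases}\qquad g=\max_{t\in P}g_t.$$

In both cases $\int g_tK_t=\nu$, so $F_g\ge\nu$ on $P$. For $s\in Q'$, every $g_t$ is at most $\nu$ on $[s-1,s+1]$. Hence $g\le\nu$ there and $F_g(s)\le\nu$.

Let $k_s$ be the number of points assigned to $s$, and let $E_s$ be the union of their windows $[t-1,t+1]$. Its length satisfies $|E_s|\le\min(2k_s,4+2c)$. Therefore

$$\nu|E_s|\le k_s+4\nu-2.\tag{6.4}$$

For $k_s\le2$ this follows from $(2\nu-1)k_s\le4\nu-2$, and for $k_s\ge3$ from $\nu(4+2c)\le4\nu+1$. We also have

$$g^2\le\sum_{t\text{ not flat}}K_t^2+\nu^2\sum_{s\in Q'}1_{E_s},\tag{6.5}$$

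and so

$$\mathcal C(g)\le|P|+(4\nu-2)|Q'|.\tag{6.6}$$

This step has not used the bound $\nu\le5/7$, which gives $4\nu-2\le6/7$.

*Step 2: an extreme point has negative weight.* By reflection, let the largest point $s^*$ belong to $Q$. Apply Step 1 with $Q'=Q\setminus\{s^*\}$, so that $\mathcal C(g)\le N-1$. If $F_g(s^*)\le\nu$, then (6.3) with $q=1$ gives (3.4).

Otherwise consider $g^\lambda=\max_t\lambda_tg_t$, starting from all $\lambda_t=1$. Lower the coefficients continuously to 0, one at a time, from the rightmost point of $P$ to the leftmost. Then $F_{g^\lambda}(s^*)$ moves continuously to 0. Stop when it equals $\nu$, and let $t^*$ be the point whose coefficient is then being lowered.

Points of $P$ to the left of $t^*$ still have $\lambda_t=1$, so $F_{g^\lambda}\ge\nu$ at those points. The other points of $P$ lie in $[t^*,s^*)$, where (M) gives $F_{g^\lambda}\ge F_{g^\lambda}(s^*)=\nu$. Since $0\le g^\lambda\le g$, the inequalities on $Q'$ persist and $\mathcal C(g^\lambda)\le N-1$. Now apply (6.3) with $q=1$.

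From here on both extreme points belong to $P$, so $N\ge3$.

*Step 3: $N=3$.* Label the points $t_1<t_2<t_3$, so that $Q=\{t_2\}$. By reflection assume $t_2\ge0$. If $t_1\le0$, then $\sum a_jt_j(t_j-t_2)>0$, contrary to the moment conditions. So all three points are positive.

Put $R=\max(3,t_3+1)$ and $p(u)=1-u/R$. Then $\varphi$ vanishes outside $[-1,R]$, where $p\ge0$, and $\int p\varphi=1$. Outside the union $E$ of the windows of $t_1$ and $t_3$ we have $\varphi\le0$. Hence $1\le\int_Ep\varphi$, and so $1/V\le\int_Ep^2$.

If $R=3$, this integral is at most $\int_{-1}^3p^2=64/27$. If $R>3$, it is at most

$$\int_{-1}^1p^2+\int_{R-2}^Rp^2=2+\frac{10}{3R^2}\le\frac{64}{27}.$$

Thus $V\ge27/64>5/14\ge\nu/2$.

*Step 4: $N\ge4$.* Put $M=N-1\ge3$ and $R=1+\max_j|t_j|$. By reflection assume that $t_0:=R-1$ belongs to $P$.

The functions $u^2$ and $K(u)$ are oppositely monotone in $|u|$. Chebyshev's integral inequality, under the uniform density on $[-1,1]$ and under $K$, gives

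$$\nu_{21}\le1/3,\qquad\nu_{22}\le\nu\,\nu_{21}.\tag{6.7}$$

In particular $\int u^2\varphi=\nu_{21}+\sum a_jt_j^2\le1/3$.

Suppose first that $R\le R_0:=7M/5$. The function $p_0(u)=1-5u^2/(3R_0^2)$ satisfies

$$\int_{-R_0}^{R_0}p_0^2=\frac{8R_0}9,\qquad\int p_0\varphi\ge1-\frac5{9R_0^2}>0.96.$$

Since $\varphi$ vanishes outside $[-R_0,R_0]$, the Cauchy–Schwarz inequality gives $\nu/V\le(8M/9)/0.96^2<M$.

Now suppose that $R>7M/5$, so that $R^2>17.64$. Take $g$ from Step 1 with $Q'=Q$. Put $p(u)=1-u^2/R^2$, which lies in $[0,1]$ on every window, and

$$q(t)=\int pK_t=1-\frac{t^2+\nu_{21}}{R^2}.$$

Then $pg$ is a test function for $q$. At $s\in Q$ this holds because $pg\le\nu p$ on the window of $s$. At a flat point it holds because $pg\ge\nu p$ on its window. At any other $t\in P$, (6.7) gives

$$F_{pg}(t)\ge\int pK_t^2=\nu-\frac{\nu t^2+\nu_{22}}{R^2}\ge\nu q(t).$$

Moreover $\sum a_jq(t_j)\ge1-1/(3R^2)$, and

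$$M\Big(1-\frac1{3R^2}\Big)^2\ge M-\frac{2M}{3R^2}>M-\frac{50}{147M}>M-\frac18.$$

By (6.3), it remains to prove that $\mathcal C(pg)\le N-9/8$.

From (6.5),

$$\mathcal C(pg)\le\sum_{t\text{ not flat}}A_t+\sum_{s\in Q}B_s,\qquad A_t=\nu^{-1}\int p^2K_t^2,\quad B_s=\nu\int_{E_s}p^2.$$

We have $A_t\le1$, and $B_s\le k_s+1$ by (6.4). These upper bounds add up to $N$, so we must save $9/8$ on them. We use the inequality $p(u)\le2(R-u)/R$ on the window of $t_0$.

If $t_0$ is flat and assigned to $s$, then $\int_{R-2}^Rp^2\le32/(3R^2)$ and (6.4) give

$$B_s\le\nu(|E_s|-2)+\frac{32\nu}{3R^2}\le k_s-\frac47+\frac{160}{21R^2}<k_s-\frac18.$$

This is the required saving.

If $t_0$ is not flat, then (6.7) gives

$$A_{t_0}\le\frac4{R^2}\Big(1+\frac{\nu_{22}}\nu\Big)\le\frac{16}{3R^2}<\frac37.$$

Take any $s\in Q$. If $k_s\le1$, then $B_s\le2\nu k_s\le k_s+3/7$. Suppose instead that $k_s\ge2$. On $[-R,R]$ the function $p^2$ is at most 1 and decreases with $|u|$, so

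$$\int_{E_s}p^2\le(|E_s|-4)_++\int_{-2}^2p^2,\qquad\int_{-2}^2p^2=4-\frac{32}{3R^2}+\frac{64}{5R^4}\le4-\frac9{R^2}.$$

By (6.4), $\nu(|E_s|-4)_+\le k_s-2$. Hence

$$B_s\le k_s-2+\frac57\Big(4-\frac9{R^2}\Big)\le k_s+\frac67-\frac{16}{3R^2}.$$

In either case $A_{t_0}+B_s\le k_s+6/7$. Compared with the bound $k_s+2$, this saves $8/7>9/8$. Part (a) is proved.

*Part* (c). This is a version of the inequality of Vybíral [12] that counts only the positive weights. The unit vectors $\psi_t=K_t^{1/2}$ in $L^2$ satisfy

$$\langle\psi_s,\psi_t\rangle^2=e^{-(s-t)^2/4}=\rho(s-t)/\nu.$$

So the finite rank self-adjoint operator $T=\sum_ja_j\langle\,\cdot\,,\psi_{t_j}\rangle\psi_{t_j}$ has $\operatorname{tr}T=1$ and $\operatorname{tr}T^2=V/\nu$. Its quadratic form is nonpositive on the orthogonal complement of $\{\psi_t:t\in P\}$. It therefore has at most $|P|$ positive eigenvalues, and their sum is at least 1. Hence $V/\nu\ge1/|P|\ge1/(N-1)$. $\square$

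PROOF OF THEOREM 3. The variance is at least the expected conditional variance. By (6.2) and the boundedness of the weights, it suffices to show that $\liminf V\ge\nu_{02}/(N-1)$.

Here $(nh)^{-1/2}=O(h^2)$. Comparing (3.1) with (6.1) for the two given regression functions yields

$$\sum_ja_j\to1,\qquad\sum_ja_j(t_j^2+\nu_{21})\to\gamma\nu_{21}.$$

Thus $\eta:=(\sum a_jt_j^2)_+\to0$. Put $D=\max_j|t_j|$. By passing to subsequences, we may assume that $D\to0$ or that $D$ is bounded away from 0.

In the first case $V\to\nu_{02}$, because $\rho$ is continuous. In the second, subtract $\eta/D^2$ from the weight of a point with $|t_j|=D$, and then divide all the weights by their sum. This changes $V$ by $o(1)$. The new weights satisfy (3.3), and they are outer-negative if the old ones were. Theorem 2 now applies. $\square$

PROOF OF PROPOSITION 1. (a) Use the reductions and notation from the proof of Theorem 2. The case $V=\nu\ge1/2$ is immediate. Otherwise $\varphi\le0$ outside the union $E$ of the windows of $P$. Hence

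$$1\le\int_E\varphi\le(2|P|V)^{1/2},$$

so $V\ge1/(2|P|)$. This gives the first bound, and also the second when $|Q|>N/3$. If $|Q|\le N/3$, then (6.3) and (6.6) with $Q'=Q$ give

$$\nu/V\le N+(4\nu-3)|Q|\le N\max(1,4\nu/3).$$

(b) Let $\delta_t$ be the unit mass at $t$, and put

$$H=\sum_{i=1}^{200}(\delta_{5^i}+\delta_{-5^i}),\qquad\kappa=\delta_0+\frac H{40},\qquad\mu=\frac{H-20\delta_0}{380}.$$

Then $\mu$ is symmetric, with 401 atoms and total mass 1, and

$$380\,\kappa*\mu=-20\delta_0+\tfrac12H+\tfrac1{40}H*H.$$

The measure $H*H$ has mass 400 at 0, mass 1 at the 400 points $\pm2\cdot5^i$, and mass 2 at the 79600 points $\pm5^i\pm5^j$, $i<j$. By uniqueness of balanced base 5 expansions, these points are distinct from each other and from the atoms of $H$. The squared masses of $380\,\kappa*\mu$ therefore sum to $100+100+199.25$, while those of $\kappa$ sum to $5/4$.

Let $K$ be proportional to $\kappa*1_{[-1/2,1/2]}$, and take the points and weights from $\mu$. Then

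$$\frac V{\nu_{02}}=\frac{399.25}{1.25\cdot380^2}<\frac1{450}.$$

Rescale the kernel and the points together so that $(C_K)$ holds. This does not change the ratio.

Finally, put $\tau'=\sum a_jt_j^2>0$ and $b'=\tau'/(L^2-\tau')$. Multiply each $a_j$ by $1+b'+b'Lt_j/\tau'$, and add the point $L$ with weight $-b'$. As in Section 2.2, (2.4) holds with $\gamma=1$. The changes in the weights tend to 0 as $L\to\infty$, so the strict inequality persists for large $L$. $\square$
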